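# Forward screening with weak factorial effects: a critical variance ratio and an adaptive union bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forward screening tests the effects of a $2^K$ factorial experiment one order at a time. It corrects for multiplicity by counting only the interactions that a heredity rule leaves in play. We ask whether this correction is valid when some nonzero effects are too small to be found reliably. The answer depends on the ratio $\kappa$ of the largest to the smallest Neyman variance of an arm mean. As $K$ grows, screening up to order $D$ under weak heredity controls the familywise error rate for all effect sizes if and only if $\kappa\le D/(D-2)$. Above this value the worst-case error rate tends to one, and we find the exact growth exponent of the number of false selections. Under strong heredity the worst-case error rate tends to one for every $\kappa>1$, even when there are no interactions. We then repair the procedure for every $\kappa$. The repair rests on a dimension-free union bound for adaptively chosen coordinates of a correlated Gaussian vector.

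**Keywords:** design-based inference; familywise error rate; heredity; multiple testing; post-selection inference; potential outcomes

## 1 Introduction

### 1.1 Motivation and our contribution

The manuscript *Forward screening in factorial experiments*, which we call FS, selects factorial effects layer by layer; see also Shi et al. (2025). The effects selected at order $d-1$ determine the candidates of order $d$. Each candidate is then tested at level $\alpha_d$ divided by the number of candidates. This small denominator is what heredity contributes to the power of the tests.

The denominator is random, however, and it comes from the same data as the tests. FS prove type I error control when every nonzero effect exceeds its standard error by a power of the sample size. The candidate sets are then deterministic in the limit. An analyst cannot check this assumption, since the effects that violate it are the ones that are hard to see. So we ask: *is it legitimate to count only the candidates when the effects have arbitrary sizes?*

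We give three answers, all under complete randomization of a finite population.

First, under weak heredity there is a sharp transition at $\kappa=D/(D-2)$, and the critical value itself is safe (Theorem 1). Two-factor interactions tolerate any bounded ratio. Three-factor interactions tolerate a ratio of 3, and four-factor interactions a ratio of 2.

Second, under strong heredity any fixed $\kappa>1$ allows the error rate to tend to one (Theorem 2). The stricter heredity rule is thus the less safe one.

Third, two changes restore validity for every heredity rule (Theorem 4). The thresholds must never decrease, and the denominator needs an extra logarithmic factor. The modified procedure also gives simultaneous confidence intervals for all effects it inspects. Its proof uses a general inequality for adaptive testing (Theorem 3).

### 1.2 Literature review

Dasgupta et al. (2015) defined factorial effects through potential outcomes, and Li and Ding (2017) supplied general limit theory. FS and Shi et al. (2025) proved consistency of forward screening under the heredity principles described by Wu and Hamada (2011). Their post-selection results require at least the first layers to be recovered exactly. Nakamura and Emoto (2026) control the familywise error rate for factorial effect modifiers, with a fixed number of factors and a prespecified family of hypotheses.

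Counting only the hypotheses that survive a filter is known to be valid when the filter is independent of the tests (Bourgon et al., 2010; Dai et al., 2012; Guo and Romano, 2017). It is also valid when the $p$-values remain valid conditionally on the filter (Yu and Guo, 2026). Adaptive online procedures similarly rely on independence or local dependence (Tian and Ramdas, 2021). Bowers et al. (2026) point out, for tree-structured tests, that the marginal validity supplied by randomization does not imply conditional validity. Conditional validity fails in our setting, and Theorem 1 identifies when the error rate survives that failure.

Other general tools do not settle the question. The sequential rejection principle (Goeman and Solari, 2010) needs levels that increase with the number of rejections, whereas here more selected parents mean lower levels. Conditioning on selection (Lee and Taylor, 2014) needs the covariance of the estimators, which is not identified in a finite population. Sample splitting (Wasserman and Roeder, 2009) tests on only part of the data. Theorem 3 needs only an upper bound on the covariance, and to our knowledge it is new. The idea of summing, over all coordinates, the information gained from an adaptive measurement appears in Arias-Castro et al. (2013).

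### 1.3 Notations

Let $[K]=\{1,\dots,K\}$, let $\mathbb K_d$ be its subsets of size $d$, and put $L=\log K$. The standard normal density and upper tail are $\phi$ and $\bar\Phi$, and $\xi$ denotes a standard normal variable. Define $q(x)$ by $2\bar\Phi\{q(x)\}=x$, with $q(0)=\infty$. We often use $2\bar\Phi(t)\le e^{-t^2/2}$ for $t\ge0$. The Euclidean and operator norms are both written $\|\cdot\|$. Constants $C$ may change between occurrences and do not depend on $N$, $K$ or the factorial effects.

## 2 Factorial experiment setup

There are $Q=2^K$ arms $\boldsymbol z\in\{0,1\}^K$ and $N$ units with fixed potential outcomes $Y_i(\boldsymbol z)$. Their mean vector is $\overline Y$, and their covariance matrix, with divisor $N-1$, is $S$. Complete randomization assigns $N(\boldsymbol z)$ units to arm $\boldsymbol z$. The sample mean and variance in that arm are $\widehat Y(\boldsymbol z)$ and $\widehat S(\boldsymbol z,\boldsymbol z)$.

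Fix $D\ge2$. Let $G$ be the $Q\times p$ matrix with columns $g_{\mathcal K}(\boldsymbol z)=\prod_{k\in\mathcal K}(2z_k-1)$ for $1\le|\mathcal K|\le D$. The factorial effects and their estimators are $\tau=Q^{-1}G^\top\overline Y$ and $\widehat\tau=Q^{-1}G^\top\widehat Y$. Define

$$
v^2=\frac1{Q^2}\sum_{\boldsymbol z}\frac{S(\boldsymbol z,\boldsymbol z)}{N(\boldsymbol z)},\qquad
w(\boldsymbol z)=\frac{S(\boldsymbol z,\boldsymbol z)}{Qv^2N(\boldsymbol z)},\qquad
\kappa_N=\frac{\max_{\boldsymbol z}w(\boldsymbol z)}{\min_{\boldsymbol z}w(\boldsymbol z)}.
$$

Here $v^2$ is the Neyman variance bound, which is common to all effects. The profile $w$ has average one.

The covariance formula for $\widehat Y$ (Li and Ding, 2017) gives

$$
\Sigma:=\frac{\operatorname{Cov}(\widehat\tau)}{v^2}=R-A,\qquad
R=\frac{G^\top\operatorname{Diag}(w)G}{Q},\qquad
A=\frac{G^\top SG}{NQ^2v^2}.
\tag{2.1}
$$

The matrix $R$ has unit diagonal, and its eigenvalues lie between $\min w$ and $\max w$. The unidentified matrix $A\succeq0$ vanishes under *constant effects*, meaning that $Y_i(\boldsymbol z)-\overline Y(\boldsymbol z)$ does not depend on $\boldsymbol z$. In general, $GG^\top\preceq QI$ implies

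$$
\operatorname{tr}A\le\frac1N\sum_{\boldsymbol z}w(\boldsymbol z)N(\boldsymbol z)\le\frac{\max N(\boldsymbol z)}{\min N(\boldsymbol z)}.
\tag{2.2}
$$

Replacing $S(\boldsymbol z,\boldsymbol z)$ by $\widehat S(\boldsymbol z,\boldsymbol z)$ defines the estimators $\widehat v$ and $\widehat R$.

## 3 Motivation

The following heuristic shows how errors can arise. Appendix B.3 makes it rigorous.

**Example 1** (Unequal allocation of one factor). Suppose the effects are constant, and arms with $z_1=0$ are $\kappa$ times as large as arms with $z_1=1$. For $1\notin\mathcal K$, the errors of $\widehat\tau_{\mathcal K}$ and $\widehat\tau_{\mathcal K\cup\{1\}}$ then have correlation

$$\rho=\frac{\kappa-1}{\kappa+1}.$$

Suppose that of order $K^{d-1}$ effects in layer $d-1$ are weak, and that each is selected only if its standardized error exceeds $u=\sqrt{dL}$. About $K^{d/2-1}$ of them pass. Weak heredity produces about $K^{d/2}$ candidates, so the next threshold is again about $u$. The number of pairs $(\mathcal K,\mathcal K\cup\{1\})$ with both errors above $u$ is about $K^{\gamma_d}$, where

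$$
\gamma_d=d-1-\frac d{1+\rho}=\frac12\Big(d-2-\frac d\kappa\Big).
\tag{3.1}
$$

If the effects of order $d$ vanish, each such pair is a false selection. The exponent is positive exactly when $(d-2)\kappa>d$.

The harder task is to show that no other variance profile, pattern of effects or heterogeneity across units does worse.

## 4 Error rate of forward screening

### 4.1 Procedure

The *parents* of $\mathcal K$ are its subsets of size $|\mathcal K|-1$. For $\mathbb M\subset\mathbb K_{d-1}$, weak heredity takes $\mathtt H(\mathbb M)$ to be the sets in $\mathbb K_d$ with some parent in $\mathbb M$. Strong heredity takes those with all parents in $\mathbb M$. Fix levels $\alpha_d>0$ with $\alpha=\sum_{d\le D}\alpha_d<1$.

> **Algorithm 1: Forward screening (FS)**
>
> Start from $\widehat{\mathbb M}_0=\{\varnothing\}$. For $d=1,\dots,D$:
>
> 1. Form the candidates $\mathbb C_d=\mathtt H(\widehat{\mathbb M}_{d-1})$. Stop if there are none.
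> 2. Set $t_d=q(\alpha_d/|\mathbb C_d|)$.
> 3. Select $\widehat{\mathbb M}_d=\{\mathcal K\in\mathbb C_d:|\widehat\tau_{\mathcal K}|>t_d\widehat v\}$.

FS state the algorithm through weighted least squares. By orthogonality, their coefficients and standard errors equal $\widehat\tau_{\mathcal K}$ and $\widehat v$ in every working model.

We count false selections and uncovered candidates by

$$
F_d=\#\{\mathcal K\in\widehat{\mathbb M}_d:\tau_{\mathcal K}=0\},\qquad
U_d=\#\{\mathcal K\in\mathbb C_d:|\widehat\tau_{\mathcal K}-\tau_{\mathcal K}|>t_d\widehat v\}.
$$

Both are zero in layers that are not reached. Since $F_d\le U_d$, a bound on $\mathbb P(\sum_dU_d>0)$ also bounds the familywise error rate.

### 4.2 The critical variance ratio

We consider sequences of experiments that satisfy the following conditions with fixed positive constants.

**Condition 1** (Nearly uniform design). $\min N(\boldsymbol z)\ge2$ and $\max N(\boldsymbol z)\le c_0\min N(\boldsymbol z)$.

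**Condition 2** (Moments). For every arm, $S(\boldsymbol z,\boldsymbol z)\ge s_0$ and $N^{-1}\sum_i\{Y_i(\boldsymbol z)-\overline Y(\boldsymbol z)\}^4\le\Delta^4$.

**Condition 3** (Nondegeneracy). $\Sigma\succeq\sigma^2I$.

Conditions 1 and 2 make $\kappa_N$ bounded. Given these, Condition 3 follows from the well-conditioned correlation matrix assumed in FS. It also holds under constant effects. None of the conditions restricts $\tau$.

**Theorem 1** (Weak heredity). *Fix $\kappa\ge1$. Run Algorithm 1 with weak heredity on experiments satisfying Conditions 1–3, with $K\to\infty$ and $\kappa_N\le\kappa$.*

*(i) If $(D-2)\kappa\le D$, then for every sequence of factorial effects,*

$$\limsup\ \mathbb P\Big(\sum_{d\le D}U_d>0\Big)\le\alpha.$$

*(ii) If $(D-2)\kappa>D$, let $0<\epsilon<\gamma_D$. Then $\mathbb P(U_D\le K^{\gamma_D+\epsilon})\to1$ for every such sequence of experiments, while for some such sequence*

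$$\mathbb P(F_D\ge K^{\gamma_D-\epsilon})\to1.$$

*The latter can be chosen with constant effects that obey strong heredity.*

Part (i) holds at the nominal level with no extra constant. Its hypothesis involves only the arm sizes and arm variances, so the unidentified matrix $A$ does not move the transition.

Weak heredity protects the tests because each selected parent brings about $K$ candidates into the denominator, while only a few candidates per parent inherit a large error. Strong heredity gives no such protection.

**Theorem 2** (Strong heredity). *Run Algorithm 1 with strong heredity, and let $K\to\infty$.*

*(i) For every $\kappa>1$ there are $a>0$ and experiments satisfying Conditions 1–3 and $\kappa_N\le\kappa$, with constant effects and no interactions, such that $\mathbb P(F_2\ge K^{a})\to1$. The same holds if all denominators are multiplied by a deterministic factor $\ell_K\ge1$ with $\ell_K=K^{o(1)}$.*

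*(ii) If $\kappa_N=1$ and Conditions 1–3 hold, then*

$$\mathbb P\Big(\sum_{d\le D}U_d>0\Big)\le\alpha\exp\{\operatorname{tr}A/(2\sigma^2)\}+o(1).$$

*Under constant effects this bound is $\alpha+o(1)$.*

These theorems do not contradict FS, whose assumptions exclude the weak effects used here. One can also avoid false selections by taking $\alpha_d=N^{-\delta}$, as FS do for consistency. That choice raises the thresholds from order $\sqrt{\log K}$ to at least order $\sqrt K$.

## 5 Inference without perfect screening

### 5.1 An adaptive union bound

The ordinary union bound charges $2\bar\Phi(t)$ for a prespecified test with threshold $t$. For an adaptively chosen test we use the charge

$$
\psi(t)=\frac12\int_{|y|>t}(3+y^2)\phi(y)\,dy=t\phi(t)+4\bar\Phi(t).
$$

For large $t$ this is about $t^2/2$ times the ordinary charge.

**Theorem 3** (Adaptive union bound). *Let $Z\sim\mathcal N(0,\Sigma)$ in any finite dimension, where $\Sigma$ is positive definite, $\Sigma_{jj}\le1$ and $\|\Sigma\|\le\lambda$. Inspect distinct coordinates $I_1,\dots,I_T$ in turn, with thresholds $2\le u_1\le\dots\le u_T$. The decision to take step $i$, the index $I_i$ and the threshold $u_i$ may depend arbitrarily on $Z_{I_1},\dots,Z_{I_{i-1}}$. Then*

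$$
\mathbb E\sum_{i\le T}\mathbf 1\{|Z_{I_i}|>u_i\}\ \le\ \lambda\,\mathbb E\sum_{i\le T}\psi(u_i).
\tag{5.1}
$$

*The order of $\psi$ is sharp. For each $\lambda>1$ there is $c_\lambda>0$ such that, for all large $u$, some $\Sigma$ and some rule with $T\ge1$ and $u_i\equiv u$ make the left side at least $c_\lambda$ times the right side.*

Coordinates that are never inspected cost nothing in (5.1), however many there are.

### 5.2 Screening with nondecreasing thresholds

> **Algorithm 2: Forward screening with nondecreasing thresholds**
>
> Set $\widehat\lambda=\|\widehat R\|$ and $t_0=2$. Run Algorithm 1 with step 2 replaced by
>
> $$t_d=\min\{t\ge t_{d-1}:\ \widehat\lambda\,|\mathbb C_d|\,\psi(t)\le\alpha_d\}.$$
>
> Report the interval $\widehat\tau_{\mathcal K}\pm t_d\widehat v$ for each $\mathcal K\in\mathbb C_d$.

**Theorem 4** (Guarantee for Algorithm 2). *Assume Conditions 1–3 and $N\to\infty$, with $K$ fixed or growing. Let $\mathtt H$ be any deterministic rule that maps subsets of $\mathbb K_{d-1}$ to subsets of $\mathbb K_d$.*

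*(i) For every sequence of factorial effects, $\limsup\mathbb P(\sum_dU_d>0)\le\alpha$. Thus, with probability at least $1-\alpha-o(1)$, all reported intervals cover and no null effect is selected.*

*(ii) Let $K\to\infty$ and use either heredity rule. In each layer reached,*

$$t_d^2=\{2+o_p(1)\}\log\max_{e\le d}|\mathbb C_e|.$$

*Suppose also that the $s\ge1$ nonzero effects of orders $1,\dots,D$ obey that rule and have magnitude at least $3v\sqrt{\log(sK)}$. Then exactly these effects are selected with probability at least $1-\alpha-o(1)$.*

When $K^{o(1)}$ effects are selected, all thresholds are asymptotic to $\sqrt{2\log K}$. A Bonferroni correction for the whole of layer $d$ needs $\sqrt{2d\log K}$. The repair therefore keeps the benefit of heredity in sparse models.

Theorem 2(i) shows that a logarithmic factor alone would not restore validity. Nondecreasing thresholds alone would not either.

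**Proposition 1** (The logarithmic factor is needed). *Let $D\ge3$ and $\kappa>1$. Use strong heredity with*

$$t_d=\max_{e\le d}q\{\alpha_e/(\ell_K|\mathbb C_e|)\},\qquad 1\le\ell_K=o(\log K/\log\log K),$$

*where $\ell_K$ is deterministic. There are experiments satisfying Conditions 1–3 and $\kappa_N\le\kappa$, with constant effects that obey strong heredity, for which $\mathbb P(F_2+F_3>0)\to1$.*

## 6 Conclusion

Without a lower bound on the nonzero effects, counting only the surviving candidates is valid under weak heredity up to the variance ratio $D/(D-2)$. Under strong heredity it can fail at any ratio above one. Algorithm 2 is valid in both cases.

The results have limits. Theorems 1 and 2 are asymptotic in $K$ and do not quantify the inflation in a small design. For small $K$, a correction over a whole layer can be cheaper than Algorithm 2. Proposition 1 leaves a factor $\log\log K$ undetermined in the best denominator, and we have not optimized the constant in Theorem 2(ii). Finally, the intervals concern inspected factorial effects. They do not account for the bias that omitted effects cause in general contrasts of arm means.

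## References

Arias-Castro, E., Candès, E. J., and Davenport, M. A. (2013). On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory*, 59:472–481.

Bourgon, R., Gentleman, R., and Huber, W. (2010). Independent filtering increases detection power for high-throughput experiments. *Proceedings of the National Academy of Sciences*, 107:9546–9551.

Bowers, J., Kim, D., and Chen, N. (2026). Detecting where effects occur by testing hypotheses in order. arXiv:2602.21068, August version.

Dai, J. Y., Kooperberg, C., LeBlanc, M., and Prentice, R. L. (2012). Two-stage testing procedures with independent filtering for genome-wide gene-environment interaction. *Biometrika*, 99:929–944.

Dasgupta, T., Pillai, N. S., and Rubin, D. B. (2015). Causal inference from $2^K$ factorial designs by using potential outcomes. *Journal of the Royal Statistical Society, Series B*, 77:727–753.

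Davenport, M. A. and Arias-Castro, E. (2012). Compressive binary search. *IEEE International Symposium on Information Theory*.

Diaconis, P. and Shahshahani, M. (1981). Generating a random permutation with random transpositions. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 57:159–179.

FS. *Forward screening in factorial experiments*. Manuscript.

Goeman, J. J. and Solari, A. (2010). The sequential rejection principle of familywise error control. *Annals of Statistics*, 38:3782–3810.

Guo, W. and Romano, J. P. (2017). Analysis of error control in large scale two-stage multiple hypothesis testing. arXiv:1703.06336.

Horn, R. A. and Johnson, C. R. (2013). *Matrix Analysis*, 2nd edition. Cambridge University Press.

Lee, J. D. and Taylor, J. E. (2014). Exact post model selection inference for marginal screening. *Advances in Neural Information Processing Systems*, 27:136–144.

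Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. *Journal of the American Statistical Association*, 112:1759–1769.

Maurey, B. (1991). Some deviation inequalities. *Geometric and Functional Analysis*, 1:188–197.

Nakamura, T. and Emoto, R. (2026). Debiased and simultaneous inference for heterogeneous factorial effect modifiers via residualized Walsh–Hadamard scores. arXiv:2609.37382.

Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis*, 12:211–227.

Reinert, G. and Röllin, A. (2009). Multivariate normal approximation with Stein's method of exchangeable pairs under a general linearity condition. *Annals of Probability*, 37:2150–2173.

Shi, L., Wang, J., and Ding, P. (2025). Forward selection and post-selection inference in factorial designs. *Annals of Statistics*, 53:506–530.

Tian, J. and Ramdas, A. (2021). Online control of the familywise error rate. *Statistical Methods in Medical Research*, 30:976–993.

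Wasserman, L. and Roeder, K. (2009). High-dimensional variable selection. *Annals of Statistics*, 37:2178–2201.

Wu, C. F. J. and Hamada, M. S. (2011). *Experiments: Planning, Analysis, and Optimization*. Wiley.

Yu, L. and Guo, W. (2026). Screening-guided multiple testing for strong familywise error control. arXiv:2612.31759.

## A General results on adaptive testing

### A.1 Proof of the inequality in Theorem 3

**A potential function.** For $t>0$, $x\in\mathbb R$ and $s\in[0,1]$, put

$$
h_t(x,s)=\mathbb P(|x+\sqrt{1-s}\,\xi|>t)+\int_{|y|>t}\Big\{\frac{x^2}2+s\Big(1+\frac{y^2}2\Big)-1\Big\}\phi(y)\,dy.
$$

It has three properties:

- (a) $h_t(0,0)=0$ and $h_t(x,1)\ge\mathbf 1\{|x|>t\}$.
- (b) $\mathbb E\,h_t(x+\sqrt\delta\,\xi,\ s+\delta)=h_t(x,s)+\delta\psi(t)$ for $0\le\delta\le1-s$.
- (c) For $s<1$, $h_t(x,s)$ is nonnegative and nonincreasing in $t$.

Property (a) is immediate. For (b), the mean of the probability term is unchanged, and the mean of the integrand grows by $\delta(3+y^2)/2$.

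For (c), let $M(y)$ be the density of $\mathcal N(x,1-s)$ divided by $\phi(y)$. Then $\log M(y)\ge y^2/2-(y-x)^2/\{2(1-s)\}$. Hence

$$
M(y)\ge(1-s)M(y)\ge(1-s)\{1+\log M(y)\}\ge1-s\Big(1+\frac{y^2}2\Big)+xy-\frac{x^2}2.
$$

The term $xy$ integrates to zero over $\{|y|>t\}$. So $h_t(x,s)$ is the integral over this set, against $\phi$, of the difference between the two ends of the display. That difference is nonnegative and free of $t$, which proves (c).

**One inspection.** Write $\sigma_j^2=\Sigma_{jj}$. The choices depend only on values already seen. Given those values, $Z$ therefore has the usual Gaussian conditional law, with some mean $m$ and covariance $\Gamma\preceq\Sigma$. Put $x_j=m_j/\sigma_j$ and $s_j=1-\Gamma_{jj}/\sigma_j^2$. Positive definiteness gives $s_j<1$ for every uninspected $j$.

After step $i$, define

$$
\Psi_i=\sum_{k\le i}\mathbf 1\{|Z_{I_k}|>u_k\}+\sum_{j\text{ uninspected}}h_{u_i/\sigma_j}(x_j,s_j).
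$$

With $u_0=2$, property (a) gives $\Psi_0=0$.

At step $i$, first raise the threshold from $u_{i-1}$ to $u_i$. By (c), this cannot increase the potential. Next reveal coordinate $I=I_i$. This adds to $x_j$ a centered normal variable with variance $\delta_j=\Gamma_{jI}^2/(\sigma_j^2\Gamma_{II})$, and it adds $\delta_j$ to $s_j$. Now $s_I=1$, so by (a) replacing the term of $I$ by its indicator cannot increase the potential. By (b),

$$
\mathbb E(\Psi_i-\Psi_{i-1}\mid\text{past})\le\sum_j\frac{\psi(u_i/\sigma_j)}{\sigma_j^2}\cdot\frac{\Gamma_{jI}^2}{\Gamma_{II}}.
$$

The derivative of $t^2\psi(t)$ is $t\{8\bar\Phi(t)-t(1+t^2)\phi(t)\}$. It is negative for $t\ge2$ because $\bar\Phi(t)\le\phi(t)/t$. Thus $\psi(u_i/\sigma_j)/\sigma_j^2\le\psi(u_i)$. Also

$$\sum_j\Gamma_{jI}^2=(\Gamma^2)_{II}\le\lambda\Gamma_{II}.$$

The expected increment is therefore at most $\lambda\psi(u_i)$.

Multiply by the predictable indicator $\mathbf 1\{i\le T\}$ and sum over the finitely many possible steps. By (c), $\Psi_T$ is at least the number of exceedances. This proves (5.1). $\square$

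### A.2 Proof of sharpness in Theorem 3

We add early stopping to the binary search of Davenport and Arias-Castro (2012). Let $r=\min(\lambda-1,1/2)$. Take a binary tree of height $H\ge1$ with $r^2u^2/18<2^H\le r^2u^2/9$. Give its leaves independent standard normal values, collected in a vector $\zeta$.

For an internal node $\nu$ of height $k$, let $e_\nu$ equal $2^{-k/2}$ on the leaves below its left child, $-2^{-k/2}$ on those below its right child, and zero elsewhere. These vectors are orthonormal. Give $\nu$ the value $r\,e_\nu^\top\zeta+\sqrt{1-r^2}\,\xi_\nu$, with new independent normal variables $\xi_\nu$. The internal values are independent standard normal variables. The covariance of all the values has unit diagonal and spectrum in $[1-r,1+r]$.

Start at the root. Move left if the value exceeds $1$, move right if it is below $-1$, and stop otherwise. On reaching a leaf, inspect it and stop. Then $\mathbb ET\le\sum_{i\ge0}\{2\bar\Phi(1)\}^i<2$.

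Condition on one leaf having a given value above $u$. The value of its ancestor at height $k$, signed toward the leaf, has mean at least $3\cdot2^{(H-k)/2}$ and variance at most one. The search misses the leaf with probability at most $\sum_{i\ge0}\bar\Phi(3\cdot2^{i/2}-1)<1/2$.

The expected number of exceedances is thus at least $2^H\bar\Phi(u)/2\ge r^2u^2\bar\Phi(u)/36$. Since $\psi(u)\sim u^2\bar\Phi(u)$, the claim follows. $\square$

## B Technical proofs

### B.1 Preliminaries

We index effects by $j,k,l$ when their structure as sets is irrelevant. Let $\mu=\tau/v$ and $Z\sim\mathcal N(0,\Sigma)$, with $\Sigma$ from (2.1). The *Gaussian version* of a procedure replaces $\widehat\tau/\widehat v$ by $\mu+Z$, $(\widehat\tau-\tau)/\widehat v$ by $Z$, and $\widehat\lambda$ by $\|R\|$.

**Lemma 1** (Gaussian reduction). *Assume Conditions 1–3 and $N\to\infty$. For each procedure in Sections 4 and 5.2, the law of $(\widehat{\mathbb M}_d,U_d)_{d\le D}$ differs from its Gaussian version by $o(1)$ in total variation, uniformly in $\tau$.*

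*Proof.* The conditions give $Nv^2\asymp1$ and $QN(\boldsymbol z)\asymp N$. Label $N$ slots by arms $\boldsymbol z^1,\dots,\boldsymbol z^N$, using arm $\boldsymbol z$ exactly $N(\boldsymbol z)$ times. A uniform permutation $\pi$ puts unit $\pi(m)$ in slot $m$. Obtain $\pi'$ by exchanging the contents of two independent uniform slots. This chain has spectral gap $2/N$ (Diaconis and Shahshahani, 1981), so every function $f$ satisfies

$$
\operatorname{Var}f(\pi)\le\frac N4\,\mathbb E\{f(\pi')-f(\pi)\}^2.
\tag{B.1}
$$

**Variance estimates.** Write $\widehat S(\boldsymbol z,\boldsymbol z)$ as half the average squared difference over pairs in the arm. Exchanging two given slots changes at most two sample variances. By Condition 2 and Minkowski's inequality, each changes by $O\{1/N(\boldsymbol z)\}$ in $L^2$. Each entry of $N\widehat v^2\widehat R$ thus changes by $O(1/N)$ in $L^2$, and has variance $O(1/N)$ by (B.1). These entries are unbiased for those of $Nv^2R$. Hence

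$$
\widehat v/v=1+O_p(N^{-1/2}),\qquad\|\widehat R-R\|=O_p(pN^{-1/2}).
\tag{B.2}
$$

**Smooth functions.** We have $X:=(\widehat\tau-\tau)/v=\sum_mb(\pi(m),m)$, where

$$
b_j(i,m)=\frac{g_j(\boldsymbol z^m)\{Y_i(\boldsymbol z^m)-\overline Y(\boldsymbol z^m)\}}{vQN(\boldsymbol z^m)}.
$$

The sums over $i$ vanish. Subtracting from $b(i,m)$ its average over $m$ leaves $X$ unchanged and makes the sums over $m$ vanish too. After this centering, $b_j(\pi(m),m')$ has $L^4$ norm $O(N^{-1/2})$ for all $m,m'$.

The increment $\Xi=X(\pi')-X(\pi)$ satisfies $\mathbb E(\Xi\mid\pi)=-2X/N$. Let $|h|_k$ be the supremum of the absolute $k$th partial derivatives of $h$. For an exchangeable pair with this regression, Theorem 2.1 of Reinert and Röllin (2009) gives

$$
|\mathbb Eh(X)-\mathbb Eh(Z)|\le\frac{N|h|_2}8\sum_{j,k}\sqrt{\operatorname{Var}\mathbb E(\Xi_j\Xi_k\mid\pi)}+\frac{N|h|_3}{24}\sum_{j,k,l}\mathbb E|\Xi_j\Xi_k\Xi_l|.
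$$

Each third moment is $O(N^{-3/2})$. The variable $\mathbb E(\Xi_j\Xi_k\mid\pi)$ is an average of $N^2$ terms, each of $L^2$ norm $O(1/N)$. An exchange alters at most $4N$ of them, so its variance is $O(N^{-3})$ by (B.1). Therefore

$$
|\mathbb Eh(X)-\mathbb Eh(Z)|\le C(p^2|h|_2+p^3|h|_3)N^{-1/2}.
\tag{B.3}
$$

**Decisions.** Put $\delta=N^{-1/8}$, and note that $p\le D(\log_2N)^D$. The Gaussian output is determined by comparing $|Z_j|$ and $|\mu_j+Z_j|$ with a deterministic list of $O(p)$ thresholds. The list is indexed by the layer and the number of candidates, and its entries are $O(\sqrt{\log N})$.

The actual procedure makes the same comparisons for $X$, with thresholds perturbed uniformly by $o_p(\delta)$. This follows from (B.2). For Algorithm 2 we also use $\|R\|\ge1$ and $-(\log\psi)'\ge1$ on $[2,\infty)$.

The deterministic comparisons place $O(p)$ cut points on each axis and divide $\mathbb R^p$ into cells. Let $\mathcal B_x$ be the vectors with some coordinate within $x$ of one of its cut points. Condition 3 gives $\mathbb P(Z\in\mathcal B_{3\delta})\le Cp^2\delta$.

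Convolve the indicator of any Borel set with a smooth product density scaled to $[-\delta,\delta]^p$. The result has $|h|_k\le C\delta^{-k}$ for $k\le3$, so (B.3) is at most $Cp^3\delta$. Taking the set $\mathcal B_{2\delta}$ shows that $\mathbb P(X\in\mathcal B_\delta)\le Cp^3\delta$.

For a union of cells, the smoothed indicator equals the indicator outside $\mathcal B_\delta$. The laws of the cells containing $X$ and $Z$ thus differ by $O(p^3\delta)=o(1)$ in total variation. Outside $\mathcal B_\delta$, perturbations smaller than $\delta$ change no comparison. $\square$

The next lemma bounds the damage done by data-dependent levels. Its exponent is the one given by Gaussian hypercontractivity (Nelson, 1973). The logarithmic gain will settle the critical case.

**Lemma 2** (Data-dependent levels). *Let $\mathcal F$ be generated by a Gaussian vector. Let $V_1,\dots,V_{m'}$, with $m'\le m$, be standard normal and jointly Gaussian with that vector. Suppose $\operatorname{Var}\mathbb E(V_j\mid\mathcal F)\le r^2$, where $0<r<1$. If $\omega_j\in[0,1]$ are $\mathcal F$-measurable and $\sum_j\omega_j\le x$, where $0<x\le m/2$, then*

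$$
\sum_j\mathbb P\{|V_j|>q(\omega_j)\}\le\frac C{\sqrt{1-r}}\,(xm^r)^{1/(1+r)}\{\log(m/x)\}^{-r/(2+2r)}.
$$

*Proof.* Fix $j$ and write $\mathbb E(V_j\mid\mathcal F)=r_j\eta$, with $\eta$ standard normal and $\mathcal F$-measurable. Let $\mathbb P_0$ be the law with the same marginals under which $V_j$ is independent of $\mathcal F$. The event in question has $\mathbb P_0$-probability $\mathbb E\omega_j$.

The variables $\eta_\pm=(\eta\pm V_j)/\sqrt2$ are independent under both laws. Their variances are $1\pm r_j$ under $\mathbb P$ and one under $\mathbb P_0$. So $d\mathbb P/d\mathbb P_0$ is the product of their two likelihood ratios. The ratio for $\eta_-$ is at most $(1-r)^{-1/2}$, and the ratio for $\eta_+$ increases with $|\eta_+|$. The Neyman–Pearson lemma yields

$$
\mathbb P\{|V_j|>q(\omega_j)\}\le(1-r)^{-1/2}\beta(\mathbb E\omega_j),\qquad
\beta(y)=2\bar\Phi\{q(y)/\sqrt{1+r}\}.
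$$

The power curve $\beta$ is increasing and concave, with $\beta(0)=0$. The sum over $j$ is therefore at most $(1-r)^{-1/2}m\beta(x/m)$. For $y\le1/2$, Mills' ratio gives $\beta(y)\le Cy^{1/(1+r)}q(y)^{-r/(1+r)}$ and $q(y)^2\asymp\log(1/y)$. $\square$

By Lemma 1, it suffices from now on to bound error probabilities for the Gaussian versions.

### B.2 Proof of the upper bounds in Theorem 1

The first layer is deterministic, so $\mathbb P(U_1>0)\le\alpha_1$. Fix a layer $d=n+1\ge2$. Enlarging $\kappa$ if necessary, assume $\rho=(\kappa-1)/(\kappa+1)>0$.

Let $\mathcal F$ be generated by all coordinates of $Z$ of order at most $n$. For $j\in\mathbb K_d$, put

$$V_j=Z_j/\sqrt{\Sigma_{jj}},\qquad W_j=\mathbb E(V_j\mid\mathcal F),\qquad r_j^2=\operatorname{Var}W_j.$$

Since $|Z_j|\le|V_j|$, it suffices to count candidates with $|V_j|>t_d$.

**Step 1: Dependence on the lower layers.** The matrix $\operatorname{Cov}(W)$ has norm at most $\kappa/\sigma^2$ and rank $O(K^n)$. Together with Condition 3, this gives

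$$
\sum_jr_j^2\le CK^n,\qquad1-r_j^2\ge\sigma^2.
\tag{B.4}
$$

For a matrix $B$, let $\Pi(B)=B_{21}B_{11}^{-1}B_{12}$, where block 1 consists of the lower layers and block 2 is layer $d$. Wielandt's inequality (Horn and Johnson, 2013, Section 7.4) states that

$$(x^\top Ry)^2\le\rho^2(x^\top Rx)(y^\top Ry)$$

when $x\perp y$ and $R$ is positive definite with condition number at most $\kappa$. Take $x$ to be the $j$th unit vector and maximize over $y$ in block 1. This gives $\Pi(R)_{jj}\le\rho^2$.

All factors in $\Pi(R)$ and $\Pi(\Sigma)$ have bounded norm, and $\Sigma_{11}^{-1}-R_{11}^{-1}=\Sigma_{11}^{-1}A_{11}R_{11}^{-1}$. Changing one factor at a time and using (2.2), we obtain the Frobenius bound

$$\|\Pi(\Sigma)-\Pi(R)\|_F\le C\|A\|_F\le C\operatorname{tr}A\le C.$$

Moreover $r_j^2(1-A_{jj})=\Pi(\Sigma)_{jj}$, so $r_j^2\le\Pi(\Sigma)_{jj}+A_{jj}$. It follows that $\sum_j(r_j^2-\rho^2)_+^2\le C$.

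Call $j$ *regular* if $r_j\le\bar r:=\rho+1/L$. At most $CL^2$ indices are irregular. A nonempty candidate set has at least $K-n$ elements, so $t_d\ge q\{\alpha_d/(K-n)\}$. The irregular indices thus contribute $O(L^2/K)$ to $\mathbb EU_d$.

**Step 2: Concentration over all parent sets.** Fix a nonempty $\mathbb M\subset\mathbb K_n$. Write $\mathbb C=\mathtt H(\mathbb M)$, $c=|\mathbb C|$ and $t=q(\alpha_d/c)$. Counting parent–child pairs gives $c\ge|\mathbb M|(K-n)/d$. Define

$$f_j(x)=\mathbb P\big(|x+(1-r_j^2)^{1/2}\xi|>t\big).$$

Then $f_j(W_j)=\mathbb P(|V_j|>t\mid\mathcal F)$ and $\mathbb Ef_j(W_j)=\alpha_d/c$.

Put $\varepsilon=1/(1200d)$. Let $\mathcal S_{\mathbb M}$ be the closed set of vectors $x$ with

$$
\sum_{j\in\mathbb C}f_j(x_j)\le(1+1/L)\alpha_d,\qquad
\#\{j\in\mathbb C:|x_j|>(r_j+\varepsilon)\sqrt{2L}\}\le c/K.
\tag{B.5}
$$

Each $|W_j|$ exceeds $(r_j+\varepsilon)\sqrt{2L}$ with probability at most $K^{-1-2\varepsilon}$. Two applications of Markov's inequality give, for large $K$,

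$$\mathbb P(W\in\mathcal S_{\mathbb M})\ge\frac1{L+1}-K^{-2\varepsilon}\ge\frac1{2L}.$$

A standard Gaussian vector $\zeta$ satisfies $\mathbb P(\zeta\in\mathcal S)\,\mathbb P\{\operatorname{dist}(\zeta,\mathcal S)>y\}\le e^{-y^2/4}$ for every Borel set $\mathcal S$ (Maurey, 1991). Since $\operatorname{Cov}(W)$ has bounded norm,

$$\mathbb P\{\operatorname{dist}(W,\mathcal S_{\mathbb M})>y\}\le2Le^{-y^2/C}.$$

There are at most $K^{na}$ parent sets of size $a$. Taking $y^2=C(n+1)aL$ makes the total failure probability at most $2L\sum_{a\ge1}K^{-a}=o(1)$. So with probability tending to one, every nonempty $\mathbb M$ has a point $W'\in\mathcal S_{\mathbb M}$ with

$$
\|W-W'\|^2\le C|\mathbb M|L\le CcL/K.
\tag{B.6}
$$

Let $\mathcal G\in\mathcal F$ be the event that this holds and that $|W_j|\le r_j\sqrt{2(d+1)L}$ for all $j$. Then $\mathbb P(\mathcal G)\to1$.

On $\mathcal G$, apply the construction to the $\mathcal F$-measurable set $\mathbb M=\widehat{\mathbb M}_n$, choosing $W'$ measurably. If that set is empty, there is nothing to count. By (B.6), the set

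$$\mathbb X=\{j\in\mathbb C:|W_j-W_j'|>1/L\}$$

has at most $CcL^3/K$ elements.

**Step 3: Counting errors.** We have $t\le C\sqrt L$ and $\phi(y)/\bar\Phi(y)\le1+y_+$. With $\varsigma=(1-r_j^2)^{1/2}\ge\sigma$, it follows that

$$
|f_j'(x)|\le\varsigma^{-1}\phi\{(t-|x|)/\varsigma\}\le C\sqrt L\,f_j(x).
\tag{B.7}
$$

We split the regular candidates into three groups.

For those outside $\mathbb X$, (B.5) and (B.7) give

$$\sum_{j\in\mathbb C\setminus\mathbb X}f_j(W_j)\le e^{C/\sqrt L}(1+1/L)\alpha_d=\alpha_d+o(1).$$

Next consider $j\in\mathbb X$ with $r_j\le r_0$, for a small constant $r_0>0$. On $\mathcal G$, (B.7) gives $f_j(W_j)\le e^{Cr_0L}f_j(0)\le K^{1/2}/c$ once $r_0$ is small enough. This group contributes $O(L^3K^{-1/2})$.

The remaining indices lie in $\mathbb X\cap\mathbb B$, where $\mathbb B=\{j:r_0<r_j\le\bar r\}$. The set $\mathbb B$ is deterministic, and $|\mathbb B|\le CK^n$ by (B.4). Apply Lemma 2 on $\mathbb B$ with

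$$\omega_j=(\alpha_d/c)\,\mathbf 1_{\mathcal G}\,\mathbf 1\{j\in\mathbb X\},\qquad x=CL^3/K,\qquad m=CK^n.$$

Since $(n\bar r-1)/(1+\bar r)=\gamma_d+O(1/L)$, the expected contribution is at most $CL^3K^{\gamma_d}$. Altogether,

$$
\mathbb E(U_d\mathbf 1_{\mathcal G})\le\alpha_d+o(1)+CL^3K^{\gamma_d}.
\tag{B.8}
$$

Markov's inequality now proves the upper bound in part (ii). Since $\gamma_2<0$, (B.8) also gives $\mathbb P(U_2>0)\le\alpha_2+o(1)$.

**Step 4: The critical ratio.** For part (i) and $d\ge3$, we have $\kappa\le D/(D-2)\le d/(d-2)$. We may therefore run Steps 1–3 with $\kappa=d/(d-2)$, so that $\rho=1/n$ and $\gamma_d=0$. Only the third group needs a better bound.

Put $\mathbb X'=\{j\in\mathbb C:|W_j|>(r_j+2\varepsilon)\sqrt{2L}\}$. By (B.5) and (B.6),

$$|\mathbb X'|\le\frac cK+\frac{\|W-W'\|^2}{2\varepsilon^2L}\le\frac{Cc}K.$$

Lemma 2 applies to $\mathbb X'\cap\mathbb B$ with $x=C/K$. It bounds the expected contribution by $CL^{-\bar r/(2+2\bar r)}=o(1)$.

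Finally, let $j\in(\mathbb X\cap\mathbb B)\setminus\mathbb X'$, and write $b=t/\sqrt{2L}$. Uniformly over parent sets,

$$1-o(1)\le b\le\sqrt{n+1}+o(1),\qquad K^{-b^2}\le C\sqrt L/c.$$

Because $n\ge2$, we have $r_j\le1/2+o(1)$ and $r_jb\le\sqrt3/2+o(1)<0.9$. In particular $b-r_j-2\varepsilon>0$. The Gaussian tail bound gives $f_j(W_j)\le K^{-\theta_j}$, where

$$
\theta_j=\frac{(b-r_j-2\varepsilon)^2}{1-r_j^2}\ \ge\ b^2-1+\frac{(1-r_jb)^2}{1-r_j^2}-6\varepsilon b\ \ge\ b^2-0.995.
$$

Summing over $\mathbb X$ gives $O(L^{7/2}K^{-0.005})=o(1)$.

Thus $\mathbb P(U_d>0)\le\alpha_d+o(1)$ in every layer. Summing over $d$ proves part (i). $\square$

### B.3 Proof of the lower bound in Theorem 1

**A family of populations.** Choose a rational $\kappa'=m_1/m_0\in(1,\kappa]$ and a function $\chi:\{0,1\}^K\to\{-1,1\}$ with average zero. Assign $2m_0$ units to each arm with $\chi=1$ and $2m_1$ units to each other arm. Let $Y_i(\boldsymbol z)=\overline Y(\boldsymbol z)+(-1)^i$.

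In this and the following constructions, write $\rho=(\kappa'-1)/(\kappa'+1)$. Then $A=0$, $w=1+\rho\chi$, and Conditions 1–3 hold. Any vector $\mu$ can be realized by taking $\overline Y=vG\mu$. With probability tending to one, all candidates with $\mu_j=K$ are selected.

If $\chi=g_{\{1\}}$, the pairs $(Z_{\mathcal K},Z_{\mathcal K\cup\{1\}})$ with $1\notin\mathcal K$ and $1\le|\mathcal K|<D$ are independent. Each is standard bivariate normal with correlation $\rho$.

**The effects.** Take this $\chi$, and choose $\kappa'$ so close to $\kappa$ that its exponent $\gamma_D'$ from (3.1) exceeds $\gamma_D-\epsilon$. Put $n=D-1\ge2$ and

$$u=\sqrt{(n+1)L},\qquad t^*=q(\alpha_n/|\mathbb K_n|)\sim\sqrt{2nL}.$$

Then $t^*>u$ for large $K$. Set $\mu=K$ on orders below $n$, set $\mu=t^*-u$ on the $n$-sets that avoid factor 1, and set $\mu=0$ elsewhere. These effects obey strong heredity.

With probability tending to one, $\mathbb C_n=\mathbb K_n$ and $t_n=t^*$. Every selected $n$-set then has $|Z_{\mathcal K}|>u$. Since $K^n\bar\Phi(u)=o(K^{(n-1)/2})$, we get $|\mathbb C_D|=o_p(K^{(n+1)/2})$. So, outside an event of vanishing probability, $t_D\le u$ whenever layer $D$ is reached.

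On these events, each $n$-set $\mathcal K\not\ni1$ with $Z_{\mathcal K}>u$ and $Z_{\mathcal K\cup\{1\}}>u$ yields a false selection. Integrating the bivariate density over $[u,u+1]^2$ shows that each such event has probability at least $\exp\{-u^2/(1+\rho)-Cu\}$. Their number is binomial with mean at least $K^{\gamma_D'-o(1)}$. It therefore exceeds $K^{\gamma_D-\epsilon}$ with probability tending to one. $\square$

### B.4 Proof of Theorem 2

For (i), use the populations of Appendix B.3 with $\chi=g_{\{1\}}$. Put $b=\rho^2/4$ and $u=\sqrt{2(1-b)L}$. The threshold $t_1\sim\sqrt{2L}$ is deterministic, with or without the factor $\ell_K$. Set $\mu_{\{1\}}=K$, set $\mu_{\{k\}}=t_1-u$ for $k\ge2$, and let all interactions vanish.

A selected factor $k\ge2$ has $|Z_{\{k\}}|>u$, and $K\bar\Phi(u)=o(K^b)$. With probability tending to one, factor 1 is selected and $|\mathbb C_2|\le K^{2b}$. If layer 2 is reached on this event, then

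$$t_2^2\le\{\rho^2+o(1)\}L<\rho^2u^2.$$

Each $k\ge2$ with $Z_{\{k\}}>u$ and $Z_{\{1,k\}}>\rho u$ then gives a false selection. These events are independent, and each has probability at least $\bar\Phi(u)/2=K^{b-1+o(1)}$. The claim follows with $a=b/2$.

For (ii), we have $\Sigma=I-A$. Under $\mathcal N(0,I)$ the layers are independent, so conditioning on the lower layers bounds the error probability by $\alpha$. Since $(I-A)^{-1}\succeq I$, the density of $\mathcal N(0,I-A)$ is at most $\det(I-A)^{-1/2}$ times the standard one. Each eigenvalue $x$ of $A$ satisfies $-\log(1-x)\le x/\sigma^2$, which gives the stated factor. $\square$

### B.5 Proof of Theorem 4

Inspect the candidates of the Gaussian version one at a time, layer by layer. The thresholds are predictable, nondecreasing and at least 2. By (2.1), $\Sigma_{jj}\le1$ and $\|\Sigma\|\le\|R\|$. Theorem 3 gives

$$\mathbb E\sum_dU_d\le\mathbb E\sum_d\|R\|\,|\mathbb C_d|\,\psi(t_d)\le\alpha.$$

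Lemma 1 now proves (i).

For (ii), note that $1\le\widehat\lambda=O_p(1)$, $|\mathbb C_1|=K$ and $\log\psi(t)\sim-t^2/2$. These give the formula for $t_d$.

On the event $\sum_dU_d=0$, no null effect is selected, so $|\mathbb C_d|\le sK$ in every layer. On the same event, every candidate with $|\tau_{\mathcal K}|>2t_d\widehat v$ is selected, and

$$2t_d\widehat v\le\{2\sqrt2+o_p(1)\}\,v\sqrt{\log(sK)}.$$

Since $2\sqrt2<3$, heredity and induction on $d$ show that every nonzero effect becomes a candidate and is selected. $\square$

### B.6 Proof of Proposition 1

Take an odd integer $J\sim\rho^2L/(2\log L)$. Use the populations of Appendix B.3 with $\chi=\operatorname{sign}(\sum_{k\le J}g_{\{k\}})$. Split the factors outside $[J]$ into two nearly equal groups. Let $\mathbb B$ be the pairs with one factor in each group, so that $|\mathbb B|\sim K^2/4$.

Let $t^*$ be the value of $t_2$ when all main effects are selected, and put $u=\sqrt{2\log J}$. Set $\mu=K$ on all main effects and on all pairs that meet $[J]$. Set $\mu=t^*-u$ on $\mathbb B$, and $\mu=0$ elsewhere. These effects obey strong heredity.

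**The third threshold.** With probability tending to one, all effects with $\mu=K$ are selected. Since $\bar\Phi(u)=o(1/J)$, only $o_p(K^2/J)$ pairs in $\mathbb B$ are selected.

Suppose $F_2=0$. The graph $\mathbb B$ has no triangles, so every candidate triple meets $[J]$. There are at most $J^2K$ triples that meet $[J]$ at least twice, and $o_p(K^2)$ candidates that meet it once. Outside an event of vanishing probability, we thus have $|\mathbb C_3|\le K^2$ and, if layer 3 is reached,

$$t_3\le t:=q\Big(\frac{\min_e\alpha_e}{\ell_KK^2}\Big)\sim2\sqrt L.$$

It remains to find $\mathcal K\in\mathbb B$ and $k\le J$ with $Z_{\mathcal K}>u$ and $Z_{\mathcal K\cup\{k\}}>t$.

**A false triple.** The blocks $(Z_{\mathcal K},Z_{\mathcal K\cup\{1\}},\dots,Z_{\mathcal K\cup\{J\}})$ for $\mathcal K\in\mathbb B$ are independent, because $w$ depends only on the first $J$ factors. Within a block the last $J$ coordinates are independent, because $\chi$ is odd. Each of them has correlation

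$$\theta=\rho\binom{J-1}{(J-1)/2}2^{1-J}\ge\frac\rho{\sqrt{2J}}$$

with the first coordinate.

The choice of $J$ gives $\theta t>u$ for large $K$. Hence $\mathbb P(Z_{\mathcal K}>u\mid Z_{\mathcal K\cup\{k\}}>t)\ge1/2$. By inclusion–exclusion, a block contains the required pair with probability at least

$$J\bar\Phi(t)/2-J^2\bar\Phi(t)^2\ge J\bar\Phi(t)/3.$$

The sum of these probabilities over $\mathbb B$ is at least a constant times $J/\ell_K$, which tends to infinity. By independence, some block contains the required pair with probability tending to one. $\square$
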